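# TIGHT MEMORY COMPLEXITY FOR SMOOTH BELLMAN FIXED POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive planners save a simulator state while they estimate values below it. We determine how many states must be saved at once to solve a smooth Bellman equation with a query budget independent of the state space. For nonexpansive, possibly signed backups with curvature $L$, rewards bounded by $R$, and effective horizon $H$, small error $\varepsilon$ requires $\log_2\log(1/(LH\varepsilon))+\Theta(H\log(1+\sqrt{LR}))$ saved states, up to an additive constant. All constants are absolute, and a version of the formula holds at every accuracy. The doubly logarithmic term is already necessary for entropy-regularized planning. The upper bound overlaps the Newton iterations of successive implicit Bellman steps. It is attained together with the optimal $O(\varepsilon^{-2}\log(1/\delta))$ queries at failure probability $\delta$, for fixed structural parameters. The lower bound hides a sign behind nested parity circuits. It also bounds the memory, in bits, of planners that may query arbitrary states.

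## 1 INTRODUCTION

A planner that wants two samples from one state must save that state. In an emulator or a physics engine, this means a checkpoint of the whole environment. Evaluating a fixed policy needs only one, since each rollout can overwrite its current state. A nonlinear backup averages over successors before applying the nonlinearity, so a state waits while subproblems are solved below it. Sparse sampling (Kearns et al., 2002) keeps one waiting state per level of its tree.

Anonymous (2027) estimates smooth Bellman fixed points with $\varepsilon^{-2+o(1)}$ queries. That algorithm stacks about $\log_2\log(1/\varepsilon)$ stages on a sparse-sampling initializer, and each stage holds a state while the previous stage builds a proxy. The stages are introduced to improve a query exponent. We ask whether the nesting belongs to the problem itself: **how many states must a planner hold, however large its query budget, if that budget may not depend on the state space?**

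For the same class of equations, we show that the answer is

$$m^\star(\varepsilon)=\log_2\log_2\Big(2+\frac1{LH\varepsilon}\Big)+\Theta\Big(H\log\frac{1+\sqrt{LR}}{1+\sqrt{L\varepsilon/H}}\Big)\pm O(1).\tag{1}$$

The first term shows that the stages are necessary, including the base of the logarithm. The second shows that the initializer is not optimal. With values in $[-1,1]$ and $L=1$, sparse sampling needs depth of order $H\log H$ to reach the region where Newton's method converges. The optimal number of checkpoints is $\Theta(\sqrt H)$.

| Method | Backups | Queries | Checkpoints |
|---|---|---|---|
| Kearns et al. (2002) | Maximum | Quasi-polynomial | $O(H\log(RH/\varepsilon))$, the tree depth |
| Grill et al. (2019) | Smooth, monotone | $\widetilde O(\varepsilon^{-4})$ | Not analyzed |
| Dam (2026) | Entropy or transport smoothing | $\widetilde O(\varepsilon^{-3})$ | Not analyzed |
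| Anonymous (2027) | Smooth, signed | $\varepsilon^{-2+o(1)}$ | Not analyzed |
| This work | Smooth, signed | $O(\varepsilon^{-2})$ | (1), with a matching lower bound |

Table 1: Guarantees at fixed confidence. Query bounds treat the structural parameters as constants, whereas (1) does not.

**Contributions.** First, we prove (1), uniformly in the horizon, curvature, reward scale and number of actions. Second, we attain it with an exactly quadratic query budget. This removes the overhead left open by Anonymous (2027), for high-probability estimation. Third, we show that the doubly logarithmic term persists for the analytic entropy backup, and that both lower bounds extend to memory in bits under an unrestricted generative model.

## 2 RELATED WORK

Table 1 lists the closest query bounds. Multilevel methods also give polynomial cost for Lipschitz backups (Beck et al., 2023) and for entropy backups on general action spaces (Meunier et al., 2025). We take the tangent correction from Grill et al. (2019), its signed form and the coupling of adjacent accuracies from Anonymous (2027), and sample allocation from multilevel Monte Carlo (Giles, 2015). Local simulator access (Yin et al., 2022; Mhammedi et al., 2024) allows a return to any visited state, and corresponds to unlimited checkpoints.

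Hoover & Keisler (1984) showed that each further level of nested conditional expectations distinguishes more processes. Our lower bound is a quantitative relative of their hierarchy. Goldberg & Chen (2018) trade nesting depth against accuracy for optimal stopping. The link between registers and the Strahler number of a tree goes back to Ershov (1958), and Esparza et al. (2010) relate that number to Newton iterates. We pass from stored states to bits by the after-the-fact pebbling argument of Dwork et al. (2005).

Implicit steps for nonexpansive maps are classical (Crandall & Liggett, 1971). In Euclidean norms, Monteiro & Svaiter (2012) use Newton steps inside a proximal iteration, and Mishchenko (2023) regularizes by the square root of the residual. Starting a time step before its predecessor has converged is an idea from parallel integration (Womble, 1990). We combine these ideas in the supremum norm and show that the result is optimal in memory.

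## 3 PROBLEM, MAIN RESULT, AND INTERPRETATION

### 3.1 Oracle model and checkpoints

There are $K$ actions and a measurable state space $\mathcal S$. Querying $(s,a)$ produces a fresh pair $(r,S')$ with $|r|\le R$. The backups $F_s:\mathbb R^K\to\mathbb R$ are known, differentiable and jointly measurable. Write $F_s^p(q)=F_s(p)+\nabla F_s(p)\cdot(q-p)$ for the tangent at $p$. We assume

$$F_s(0)=0,\qquad \|\nabla F_s\|_1\le G,\qquad |F_s(q)-F_s^p(q)|\le\tfrac L2\|q-p\|^2.\tag{2}$$

Unmarked norms are supremum norms. Let $\bar r(s)$ and $Pv(s)$ be the vectors of expectations of $r$ and $v(S')$ under the $K$ actions. For a discount $\beta$ with $\beta G<1$, put

$$Bv=\bar r+\beta Pv,\qquad Tv(s)=F_s(Bv(s)),\qquad V^\star=TV^\star,\qquad Q^\star=BV^\star.$$

Replacing $(F_s,\beta,L)$ by $(F_s/G,\beta G,L/G)$ preserves $Q^\star$, so we take $G=1$. With $H=1/(1-\beta)$, both $V^\star$ and $Q^\star$ are bounded by $RH$. Applying (2) to the three pairs among $p,q,q+z$, where $\|z\|=\|p-q\|$, gives

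$$\|\nabla F_s(p)-\nabla F_s(q)\|_1\le3L\|p-q\|.\tag{3}$$

A planner has $m$ *checkpoints*, each holding one state. It may query the root $s_0$ or a state held in a checkpoint. It may write the successor into any checkpoint, and may copy one checkpoint to another. It observes every state and reward, and its other memory and computation are unlimited.

A planner is *$\varepsilon$-accurate* if it estimates a prescribed $Q^\star(s_0,a)$ within $\varepsilon$ with probability at least $2/3$ in every admissible model. Let $m^\star(\varepsilon)$ be the least $m$ for which such a planner exists with a finite query budget independent of the model and of $\mathcal S$.

### 3.2 Main guarantee

Define

$$\Lambda=LRH^2,\qquad \Phi(x)=H\log(1+\sqrt x/H),$$

$$D(\varepsilon)=\Phi(\Lambda)-\Phi(LH\varepsilon),\qquad \ell(\varepsilon)=\log_2\log_2\big(2+1/(LH\varepsilon)\big).$$

The function $\Phi$ is increasing and concave, with $\Phi'(x)=1/[2(\sqrt x+x/H)]$. We assume $\beta\ge1/2$ and $\Lambda\ge1$. Any class meets these conditions after enlarging $G$ and $L$.

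**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $K\ge2$ and $0<\varepsilon\le RH$,*

$$\ell(\varepsilon)+cD(\varepsilon)-C\le m^\star(\varepsilon)\le\ell(\varepsilon)+CD(\varepsilon)+C.\tag{4}$$

*For every $\delta\in(0,1)$, the upper bound is attained by a planner with failure probability at most $\delta$ that makes at most $C_*\varepsilon^{-2}[1+\log(1/\delta)]$ queries on every run. Here $C_*$ depends only on $(\beta,L,K,R)$.*

The theorem describes three regimes for the scaled error $x=LH\varepsilon$. Above $H^2$, each checkpoint lowers $\log x$ by order $1/H$ on average, as value iteration does. Between $1$ and $H^2$, it lowers $\sqrt x$ by a constant on average. Below $1$, it essentially squares $x$.

### 3.3 Regularized planning and memory in bits

Entropy-regularized planning uses $F_\tau(q)=\tau\log(K^{-1}\sum_ae^{q_a/\tau})$, which satisfies (2) with $L=1/\tau$. Higher-order expansions are available for this backup (Dam, 2026), but they cannot improve the first term of (1).

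**Theorem 2.** *Fix $K\ge2$, $R,\tau>0$ and $\beta\in(0,1)$. If every backup is $F_\tau$, the least number of checkpoints is $\log_2\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

A generative model lets the planner query any state that it can name, but it must still remember the names. Say that a planner *uses $W$ bits* if it carries $W$ bits from one query to the next. A step counter and a read-only random tape are free.

**Theorem 3.** *Fix the parameters and $\varepsilon$, and let $m$ be the lower bound of Theorem 1, or of Theorem 2 for entropy backups. On state spaces of size $2^d$, an $\varepsilon$-accurate planner that makes $2^{o(d)}$ queries at arbitrary states uses at least $(m-o(1))d$ bits as $d\to\infty$.*

## 4 OVERLAPPED IMPLICIT STEPS FOR THE COARSE REGIMES

### 4.1 From a linear equation to one checkpoint

Suppose that a routine $\widehat g(s)$ keeps $s$ and returns a vector with $\|\widehat g\|_1\le1$ and mean $g(s)$. Suppose that $\widehat f(s)$ has mean $f(s)$ and may overwrite $s$. Write $P_gf=g\cdot Pf$. For $0\le\gamma\le\beta$, the *signed rollout* starts with sign $\sigma=1$ and repeats the following steps.

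1. With probability $1-\gamma$, return $\sigma\widehat f(s)/(1-\gamma)$.
2. Draw $\widehat g(s)$. Select action $a$ with probability $|\widehat g_a|$, and return $0$ with the remaining probability.
3. Multiply $\sigma$ by $\operatorname{sgn}\widehat g_a$, query $(s,a)$, and overwrite $s$ with the successor.

Conditioning on the number of steps shows that its output $Z$ satisfies

$$\mathbb EZ=\sum_{n\ge0}\gamma^nP_g^nf=(I-\gamma P_g)^{-1}f,\qquad \|Z\|_{L^2}\le H\sup_s\|\widehat f(s)\|_{L^2}.\tag{5}$$

It takes at most $H$ steps in expectation and uses no more checkpoints than its subroutines.

Say that a uniformly bounded, model-dependent function $v$ has *depth $k$* if, for every $t>0$, some routine with $k$ checkpoints returns an output with mean within $t$ of $v(s)$. The routine starts with $s$ in one of these checkpoints and may overwrite it. Its output and query count must be bounded uniformly over models and states. The zero function has depth $1$.

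Write $T^vz(s)=F_s^{Bv(s)}(Bz(s))$ for the linearization of $T$ at $v$.

**Lemma 4.** *Let $v$ and $w$ have depth $k$. With $k+1$ checkpoints and a bounded budget, $v(s)$ and $Bv(s)$ can be estimated to any $L^4$ accuracy while keeping $s$. Moreover, $Tv$ has depth $k+1$. For $\theta\in[0,1]$, so does the solution of*

$$z=(1-\theta)w+\theta T^vz.\tag{6}$$

### 4.2 Implicit steps and the key error estimate

Newton's method is the case $\theta=1$ of (6). It gives

$$\|z-V^\star\|\le H\|T^vV^\star-V^\star\|\le\tfrac12LH\|v-V^\star\|^2,\tag{7}$$

which helps only at errors below order $1/(LH)$. To get there, we follow the implicit steps

$$v_k=v_{k-1}+h_k(Tv_k-v_k).\tag{8}$$

Each step divides the residual $\rho=\|Tv-v\|$ by at least $1+h_k/H$ and moves $v$ by at most $h_k\rho$. Equation (8) has horizon at most $1+h_k$. Newton's method therefore solves it rapidly when $Lh_k^2\rho$ is small, which permits $h_k\asymp(L\rho)^{-1/2}$.

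Solving each equation accurately before starting the next would add its full Newton depth to the total. We instead let each equation use a steadily improving approximation of its predecessor. With $\theta=h_k/(1+h_k)$, the solution of (6) satisfies

$$\|z-v_k\|\le\|w-v_{k-1}\|+\tfrac12Lh_k\|v-v_k\|^2.\tag{9}$$

The predecessor's error is not amplified. It then suffices to keep equation $k-1$ three Newton updates ahead of equation $k$, so each implicit step costs three checkpoints.

**Proposition 5.** *For every $y\in[1/2,\Lambda]$, there is a function $v$ of depth at most $48[\Phi(\Lambda)-\Phi(y)]+9$ with $\|v-V^\star\|\le y/(LH)$. Only finitely many such functions are needed as $y$ varies.*

Appendix A proves Lemma 4 and Proposition 5.

## 5 INCREMENTS, ALLOCATION, AND CONFIDENCE

### 5.1 Increments that release their state

Put $t_j=2^{-j}/(8LH)$. We construct proxies $\widehat q_j(s)$ that keep $s$ and satisfy

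$$\big(\mathbb E\|\widehat q_j(s)-Q^\star(s)\|^4\big)^{1/4}\le t_j.\tag{10}$$

For $j=1$, apply Proposition 5 with $y=1/2$ and then two Newton updates. By (7), the error is at most $1/(128LH)$. Lemma 4 now supplies $\widehat q_1$ with $m_1\le48[\Phi(\Lambda)-\Phi(1/2)]+12$ checkpoints.

Each proxy defines an affine operator $T_jv(s)=\mathbb E\,F_s^{\widehat q_j}(Bv(s))$. Its linear part is $\beta P_{g_j}$, where $g_j=\mathbb E\nabla F_s(\widehat q_j)$. Let $V_j$ be its fixed point, and set $V_0=0$. As in (7),

$$\|V_j-V^\star\|\le\tfrac12LHt_j^2\le\tfrac12t_{2j}.\tag{11}$$

We also construct increments $\Delta_j(s)$ with mean $V_j(s)-V_{j-1}(s)$. Each is a signed rollout with $\gamma=\beta$ and $\widehat g=\nabla F_s(\widehat q_j)$. For $j=1$, the terminal routine is $\widehat f=F_s^{\widehat q_1}(\widehat r)$, where $\widehat r$ contains one fresh reward per action.

For $j\ge2$, let $i=\lceil j/2\rceil$. Set $A=12RH^2$ and $n_0=\lceil16K(R^2+A^2)(8LH)^2\rceil$. Define an unbiased estimate $U_j(s)$ of $BV_i(s)$ as follows. For each action, average $n_04^j$ rewards. Then, for $1\le l\le i$, add the average of $n_04^j8^{-l}$ copies of $\beta\Delta_l(S')$, each at a fresh successor. These counts are integers because $3i\le2j$. Let $\widehat q_j$ be the coordinatewise median of five independent copies of $U_j$. Figure 1 gives the terminal routine of $\Delta_j$.

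> Draw independent $p=\widehat q_j(s)$, $p'=\widehat q_{j-1}(s)$ and $U=U_j(s)$.
>
> Set $X=F_s^p(U)-F_s^{p'}(U)$ and $e=\nabla F_s(p)-\nabla F_s(p')$.
>
> Draw $l>i$ with probability $2^{i-l}$. If $l\ge j$ or $e=0$, **return** $X$.
>
> Draw $a$ with probability $|e_a|/\|e\|_1$. Query $(s,a)$ and overwrite $s$ with $S'$.
>
> **Return** $X+\beta\|e\|_1\operatorname{sgn}(e_a)\,2^{l-i}\Delta_l(S')$.

Figure 1: Terminal routine for $j\ge2$. Only increments of level at most $\lceil j/2\rceil$ run while $s$ is held. A finer increment is called at most once, after $s$ has been released.

**Proposition 6.** *For every $j\ge1$, (10) holds, $\mathbb E\Delta_j=V_j-V_{j-1}$, and $\|\Delta_j(s)\|_{L^2}\le A4^{-j}$. The routines of level $j$ use at most $m_1+\lceil\log_2j\rceil$ checkpoints. They make $O(4^j)$ expected queries, with a constant depending only on $(\beta,L,K,R)$.*

The proof is in Appendix B.

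### 5.2 Choosing the final level

We now prove the upper bound of Theorem 1. Suppose first that $LH\varepsilon<1/2$, and let $J\ge2$ be least with $t_J\le\varepsilon/3$. Then $\log_2J\le\ell(\varepsilon)$, $4^J=O(\varepsilon^{-2})$, and $m_1\le48D(\varepsilon)+12$. Run $\widehat q_J(s_0)$, and abort if its cost reaches nine times the bound on its expectation. By Markov's inequality, the run aborts or errs by more than $\varepsilon$ with probability below $1/4$.

If $LH\varepsilon\ge1/2$, use Proposition 5 with $y=LH\varepsilon$. Then $\|Bv-Q^\star\|\le\beta\varepsilon$. Estimating $Bv(s_0)$ with $L^2$ error $(1-\beta)\varepsilon/2$ again gives failure probability at most $1/4$. The budget is bounded uniformly over this range of $\varepsilon$.

In both cases, the median of $O(1+\log(1/\delta))$ independent runs fails with probability at most $\delta$. The runs reuse the same checkpoints. This also proves the upper bound of Theorem 2.

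## 6 PARITY CIRCUITS AND INDISTINGUISHABLE MODELS

For a hidden sign $\sigma=\pm1$, we build distributions $\mu_k^\sigma$ on states. A state consists of a visible *gate* $g$, which determines its backup, and two hidden signs $(\sigma_1,\sigma_2)$. Under $\mu_k^\sigma$, the gate is the output gate of level $k$, and the signs are uniform subject to $\sigma_1\sigma_2=\sigma$.

Level $0$ has one gate, with backup $q_1$ or $F_\tau$. Its states are absorbing and pay $\sigma_1\sigma_2R$.

Level $k+1$ is a finite acyclic circuit with two inputs and zero rewards. Each gate has two wires, followed by actions $1$ and $2$. Any further actions duplicate action $2$. A wire to another gate preserves the hidden signs. A wire to input $i$ leads to a fresh draw from $\mu_k^{\sigma_i}$.

In the model with $m$ levels above level $0$, every root action pays zero and draws from $\mu_m^\sigma$. Write the mean value under $\mu_k^\sigma$ as $\bar v_k+\sigma\xi_k$, so that $\xi_0=RH$. The two possible root action values differ by $2\beta|\xi_m|$.

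Either input sign alone is independent of $\sigma$. Learning both requires holding a state while the first is investigated, and so each level costs a checkpoint. Random state labels conceal the signs from a planner that observes states.

**Proposition 7.** *Suppose that $\beta|\xi_m|>\varepsilon$. Let $\Gamma$ be the set of gates, let $N\ge1$, and let $d\ge d_0:=4\log_2N+\log_2|\Gamma|+12$. On models with these backups and $1+|\Gamma|2^d$ states, no planner with $N$ queries and $m$ checkpoints is $\varepsilon$-accurate. Neither is any planner that makes $N$ queries at arbitrary states and uses at most $(m+1)(d-d_0)$ bits.*

It remains to compute parity with little loss. A chain of $h$ gates accumulates curvature of order $Lh$, and so approximates a maximum within $O(1/(Lh))$. Discounting along the chain loses $O(h\xi_k/H)$. Balancing these two losses produces the square root in (1).

**Proposition 8.** *Put $x_k=LH\xi_k$. The circuits can be chosen, with backups satisfying (2), so that*

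$$x_{k+1}\ge2^{-12}\min\{x_k,x_k^2\},\tag{12}$$

$$x_{k+1}\ge x_k-99(\sqrt{x_k}+x_k/H)\qquad\text{whenever }x_k\ge1.\tag{13}$$

Appendix C proves both propositions and derives the lower bounds of Theorems 1–3.

## 7 LIMITS AND OPEN QUESTIONS

The coefficient of $\ell(\varepsilon)$ is exact, but the two coefficients of $D(\varepsilon)$ are far apart. The lower bound on $D(\varepsilon)$ uses signed, state-dependent backups. We do not claim it for the entropy subclass, where the additive term in Theorem 2 may be smaller.

The constant $C_*$ is very large. Theorem 1 shows that optimal memory costs nothing in the dependence of queries on $\varepsilon$ and $\delta$. It leaves open whether extra checkpoints improve the dependence on $H$ or $K$. Finally, the upper bound counts stored states. Our planner also stores real numbers, whose count is independent of $\mathcal S$ and whose precision we have not analyzed.

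# SUPPLEMENTARY MATERIAL

Appendices A and B complete the upper bound, and Appendix C proves the lower bounds. Moment and cost estimates are uniform over models and states.

## A DEPTH AND OVERLAPPED NEWTON UPDATES

### A.1 Proof of Lemma 4

Keep $s$ in one checkpoint. In the other $k$, run the routine for $v$ repeatedly, either on copies of $s$ or on fresh successors. Its bias can be made arbitrarily small and its output is bounded. Averaging therefore gives bounded estimates of $v(s)$, $\bar r(s)$ and $Bv(s)$ with any prescribed $L^4$ error. Applying $F_s$ shows that $Tv$ has depth $k+1$.

The solution of (6) is $z=(I-\theta\beta P_g)^{-1}f$, where

$$g=\nabla F_s(Bv),\qquad f=(1-\theta)w+\theta F_s^{Bv}(\bar r).$$

Run the signed rollout with $\gamma=\theta\beta$ and plug-in estimates of $g$ and $f$. By (2) and (3), their means converge uniformly to $g$ and $f$ as the estimates improve. Hence the mean in (5) converges uniformly to $z$. Returning zero after $n$ steps makes the budget bounded and changes the mean by at most $H\beta^n\|\mathbb E\widehat f\|$. □

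### A.2 Proof of Proposition 5

We track a number $x$ for which $\|Tv-v\|\le x/(LH^2)$, and hence $\|v-V^\star\|\le x/(LH)$. The zero function has $x=\Lambda$.

*Explicit steps.* While $x>\max\{y,H^2\}$, replace $v$ by $Tv$ and $x$ by $\beta x$. Each step adds one to the depth and lowers $\Phi(x)$ by at least $(x/H)\Phi'(x)\ge1/4$. If this reaches $x\le y$, we are done. Otherwise call the result $(v_0,x_0)$, so that $y<x_0\le H^2$.

*Implicit steps.* Set

$$h_k=\frac H{2\sqrt{x_{k-1}}},\qquad x_k=\frac{x_{k-1}}{1+h_k/H},\qquad u_k=\frac1{Lh_k}=\frac{2\sqrt{x_{k-1}}}{LH}.$$

Define $v_k$ by (8), which has a unique solution by contraction. Rearranging (8) gives

$$(1+h_k)\|v_k-v_{k-1}\|=h_k\|Tv_k-v_{k-1}\|\le h_k\beta\|v_k-v_{k-1}\|+h_k\|Tv_{k-1}-v_{k-1}\|.$$

Since $Tv_k-v_k=(v_k-v_{k-1})/h_k$, induction yields

$$\|Tv_k-v_k\|\le\frac{x_k}{LH^2},\qquad \|v_k-v_{k-1}\|\le\frac{h_kx_{k-1}}{LH^2}=\frac{u_k}4.\tag{14}$$

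Let $n$ be least with $x_{n-1}\le y$. A step from $x\ge1/4$ at most halves $x$. Since $y\ge1/2$, all of $x_0,\dots,x_{n-1}$ are at least $1/4$. Thus $u_{k-1}\le2u_k$ for $2\le k\le n$, and

$$x_{k-1}-x_k=\frac{x_{k-1}}{1+2\sqrt{x_{k-1}}}\ge\frac{\sqrt{x_{k-1}}}4\qquad(1\le k\le n).\tag{15}$$

For $x\le H^2$ we have $\Phi'(x)\ge1/(4\sqrt x)$, so each implicit step lowers $\Phi$ by at least $1/16$. The explicit and implicit steps together therefore number at most $16[\Phi(\Lambda)-\Phi(y)]+2$.

*Overlap.* With $\theta=h_k/(1+h_k)$, subtracting (8) from (6) gives

$$(1+h_k)(z-v_k)=(w-v_{k-1})+h_k(T^vz-T^vv_k)+h_k(T^vv_k-Tv_k).$$

The operator $T^v$ is nonexpansive, and (2) bounds the last difference by $\frac L2\|v-v_k\|^2$. This proves (9).

Define an array by $v_{0,j}=v_0$ and $v_{k,0}=v_{k-1,3}$. Let $v_{k,j+1}$ solve (6) with this $\theta$, with $w=v_{k-1,j+3}$, and with $v=v_{k,j}$. By Lemma 4 and induction, the depth of $v_{k,j}$ exceeds that of $v_0$ by at most $3k+j$. We claim that

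$$\|v_{k,j}-v_k\|\le2^{-j-1}u_k\qquad(1\le k\le n,\ j\ge0).\tag{16}$$

Induct on $k$ and then on $j$. The preceding row satisfies $\|v_{k-1,j+3}-v_{k-1}\|\le2^{-j-3}u_k$, with zero error when $k=1$. For $j=0$, (14) bounds the error by $u_k/8+u_k/4$. For the inductive step, (9) gives

$$\|v_{k,j+1}-v_k\|\le2^{-j-3}u_k+2^{-2j-3}u_k\le2^{-j-2}u_k.$$

Finally, (14)–(16) give

$$LH\|v_{n,2}-V^\star\|\le x_n+\sqrt{x_{n-1}}/4\le x_{n-1}\le y.$$

The depth of $v_{n,2}$ is at most three times the number of steps, plus three. The sequences do not depend on $y$, which only determines where they stop. □

## B MOMENTS, COSTS, AND CHECKPOINTS OF THE INCREMENTS

We prove Proposition 6 by induction on $j$. For $j=1$, (5) gives $\mathbb E\Delta_1=(I-\beta P_{g_1})^{-1}T_10=V_1$. Since $|F_s^p(\widehat r)|\le2\|p\|+R$,

$$\|\Delta_1\|_{L^2}\le H(2RH+2t_1+R)\le3RH^2=A/4.$$

Here we used $H\ge2$ and $1/(LH)\le RH$. Now let $j\ge2$.

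*Proxy error.* Summing variances over actions and levels gives

$$\mathbb E\|U_j-BV_i\|^2\le\frac K{n_04^j}\Big(R^2+A^2\sum_{l\ge1}8^l16^{-l}\Big)\le\nu^2,\qquad\nu:=t_j/4.$$

If three of the five copies lie within $t$ of $BV_i$, so does their coordinatewise median. Hence $\Pr(\|\widehat q_j-BV_i\|>t)\le10(\nu/t)^6$. Integrating this bound above $t=\sqrt2\,\nu$ gives

$$\mathbb E\|\widehat q_j-BV_i\|^4\le4\nu^4+10\nu^4\le(t_j/2)^4.$$

By (11), $\|BV_i-Q^\star\|\le t_j/2$. This proves (10), and also $\mathbb E\|U_j-Q^\star\|^2\le t_j^2$.

*Mean.* Write the output of Figure 1 as $X+Y$, with $Y=0$ on an early return. Tangents are affine and $U$ is independent of $(p,p')$, so

$$\mathbb EX=(T_j-T_{j-1})V_i,\qquad \mathbb EY=\beta(P_{g_j}-P_{g_{j-1}})(V_{j-1}-V_i).$$

Their sum is $(T_j-T_{j-1})V_{j-1}$. The fixed-point equations give

$$(I-\beta P_{g_j})(V_j-V_{j-1})=(T_j-T_{j-1})V_{j-1}.$$

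By (5), $\Delta_j$ has the required mean.

*Second moment.* By (3) and (10), $\mathbb E\|e\|_1^2\le(9Lt_j)^2$. Decompose

$$X=\big[F_s^p(Q^\star)-F_s^{p'}(Q^\star)\big]+e\cdot(U-Q^\star).$$

Apply (2) and (10) to the bracket, and independence to the second term. This gives

$$\|X\|_{L^2}\le\tfrac L2(t_j^2+t_{j-1}^2)+9Lt_j^2\le12Lt_j^2.$$

The increment in $Y$ uses fresh randomness, and its bound holds at every successor. Therefore

$$\mathbb EY^2\le81L^2t_j^2\sum_{l>i}2^{l-i}A^216^{-l}\le\tfrac{81}7L^2t_j^2A^24^{-j}.$$

Using (5) and $LHt_j=2^{-j}/8$,

$$\|\Delta_j\|_{L^2}\le\Big(\frac3{16LH}+\frac{9A}{8\sqrt7}\Big)4^{-j}\le A4^{-j}.$$

*Cost.* Let $c_l$ be the worst-case expected cost of $\Delta_l$, and put $S_j=1+\sum_{l\le j}2^{-5l/2}c_l$. The costs of $\widehat q_1$ and $\Delta_1$ are structural constants. The expected cost of $U_j$ is at most

$$Kn_04^j\Big(1+\sum_{l=1}^i8^{-l}(1+c_l)\Big)\le2Kn_04^jS_{j-1}.$$

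The final call in Figure 1 costs at most $\sum_{i<l<j}2^{i-l}c_l\le4^jS_{j-1}$ in expectation, because $i+3l/2\le2j$. The rollout takes at most $H$ steps in expectation. Thus $c_j\le C_14^jS_{j-1}$ for a structural constant $C_1$, and

$$S_j\le(1+C_12^{-j/2})S_{j-1}.$$

The product of these factors converges. So $S_j$ is bounded and all costs are $O(4^j)$.

*Checkpoints.* Let $m_j$ be the largest number used by a routine of level at most $j$. The routines $U_j$ and $\widehat q_j$ hold $s$ while running increments of level at most $i$. The final call in Figure 1 does not hold $s$. Hence $m_j\le\max\{m_{j-1},1+m_{\lceil j/2\rceil}\}$, which gives $m_j\le m_1+\lceil\log_2j\rceil$. □

## C LOWER BOUNDS

### C.1 Query trees and their rank

Represent each returned state by a node. A query at that state adds a child, along an edge marked with the action and the reward. Queries at $s_0$ start new trees.

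Give a leaf rank $0$. Give any other node rank $\max\{k_1,k_2+1\}$, where $k_1\ge k_2$ are the two largest ranks of its children, and $k_2=0$ if there is only one child. The rank of a tree is that of its top node. At a time between queries, call a node *live* if it has been returned and will be queried later.

**Lemma 9.** *A tree of rank $k$ has at least $k$ live nodes at some time.*

*Proof.* Induct on the size of the tree. The cases $k\le1$ are immediate, as is the case in which a child has rank $k$. Otherwise two child subtrees $\mathcal T_1,\mathcal T_2$ have rank $k-1\ge1$. They have $k-1$ live nodes at times $t_1\le t_2$, respectively.

Some node of $\mathcal T_2$ is queried after $t_1$. On the path from the top node to it, take the last node returned by time $t_1$. This node is live at $t_1$ and lies outside $\mathcal T_1$. □

Let $p_k^\sigma(\mathcal T)$ be the probability of obtaining the rewards marked on $\mathcal T$ when its actions are executed from one draw of $\mu_k^\sigma$.

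**Lemma 10.** *If $\mathcal T$ has rank at most $k$, then $p_k^+(\mathcal T)=p_k^-(\mathcal T)$.*

*Proof.* For $k=0$, both sides equal one. Consider level $k+1$ and a tree of rank at most $k+1$. If a reward inside the circuit is marked nonzero, both sides vanish. Otherwise the actions determine the disjoint subtrees $\mathcal T_1,\dots,\mathcal T_n$ that begin at inputs $i_1,\dots,i_n$, and

$$p_{k+1}^\sigma(\mathcal T)=\mathbb E\Big[\prod_{j}p_k^{\sigma_{i_j}}(\mathcal T_j)\ \Big|\ \sigma_1\sigma_2=\sigma\Big].$$

At most one $\mathcal T_j$ has rank above $k$, since two would give their lowest common ancestor rank at least $k+2$. By induction, the product depends on at most one of $\sigma_1,\sigma_2$. That sign is uniform for either value of $\sigma$. □

### C.2 Proof of Proposition 7

*Random labels.* Let $n=20N^2$ and $\mathcal S=\{s_0\}\cup(\Gamma\times\{0,1\}^d)$. The backup at $(g,\cdot)$ is that of gate $g$. Draw a uniformly random injection

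$$\phi:\Gamma\times\{\pm1\}^2\times\{1,\dots,n\}\to\{0,1\}^d.$$

The state $(g,\phi(g,\sigma_1,\sigma_2,i))$ is *valid* and behaves as $(g,\sigma_1,\sigma_2)$. Each transition chooses its successor's index $i$ uniformly. Every other nonroot state returns $(0,s_0)$. For every $\phi$, the root action values are those of Section 6.

A *hit* is a query at a valid state that the run has neither received nor queried before. Given the history and all other values of $\phi$, the label of such a state is uniform on at least $2^d-4n|\Gamma|-N\ge2^{d-1}$ strings. Each query is therefore a hit with conditional probability at most $\pi=8n|\Gamma|2^{-d}$, and

$$N\pi=160|\Gamma|N^32^{-d}\le\frac{2^{d_0-d}}{20N}.\tag{17}$$

*An ideal run.* Modify the experiment so that indices are drawn without replacement, and a query at any nonroot state not yet received returns $(0,s_0)$. The real and ideal runs can be coupled to agree until an index repeats or a hit occurs. They differ with probability at most $N^2/n+N\pi\le1/10$.

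In the ideal run, the returned labels are uniform distinct strings, independent of all hidden signs. Fix these strings and the planner's randomness. The planner is then deterministic, and a transcript consistent with it has probability $\prod_{\mathcal T}p_m^\sigma(\mathcal T)$, taken over its trees. Let $E$ be the event that all these trees have rank at most $m$. By Lemma 10, the ideal laws for the two signs agree on $E$.

*Checkpoints.* In the ideal run no valid state is returned twice. Distinct live nodes must therefore occupy distinct checkpoints. By Lemma 9, $E$ always holds for a planner with $m$ checkpoints.

*Bits.* Suppose that the planner uses $W\le(m+1)(d-d_0)$ bits. Fix its random tape, and index the oracle's randomness by query number. For each time $t<N$ and each of the $2^W$ memory contents, consider the real run started from that configuration, counting hits from that start. It makes $m+1$ hits with probability at most $(N\pi)^{m+1}$.

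Suppose that the real and ideal runs agree and $E$ fails. By Lemma 9, there are $m+1$ live nodes at some time. The continuation queries them without receiving them again, and so makes $m+1$ hits. By a union bound and (17), this has probability at most $N2^W(N\pi)^{m+1}\le1/20$.

In either model of memory, the real output laws for $\sigma=\pm1$ are thus within total variation $1/10+1/10+1/20<1/3$. The two targets are more than $2\varepsilon$ apart, so an $\varepsilon$-accurate planner would give total variation at least $1/3$. □

### C.3 Proof of Proposition 8

For $\lambda>0$, define

$$M_\lambda(u,v)=u+\psi_\lambda(v-u),\qquad\psi_\lambda(t)=\frac{\lambda t_+^2}{1+\lambda t_+}.$$

The derivative $\psi_\lambda'$ lies in $[0,1]$ and is $2\lambda$-Lipschitz. Thus $M_{L/8}$ satisfies (2), and still does so after negating inputs or the output. The function $M_\lambda$ is nondecreasing in each argument and equals $u$ when $u\ge v$. When $u<v$,

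$$\frac1{v-M_\lambda(u,v)}=\frac1{v-u}+\lambda.$$

Consequently $\max\{u,v\}-1/\lambda\le M_\lambda(u,v)\le\max\{u,v\}$, and

$$M_\lambda(M_{\lambda'}(u,v),v)=M_{\lambda+\lambda'}(u,v),\qquad M_\lambda(tu,tv)=tM_{t\lambda}(u,v)\quad(t>0).\tag{18}$$

*A chain.* Fix an integer $1\le h\le H$. Start with two wires of values $z_0=u$ and $y_0=v$. Gates with backups $q_1$ and $M_{L/8}$ produce

$$y_i=\beta y_{i-1},\qquad z_i=M_{L/8}(\beta z_{i-1},\beta y_{i-1}).$$

By (18), $z_h=\beta^hM_\kappa(u,v)$, where $\kappa=(L/8)\sum_{i=1}^h\beta^i$. Put $\kappa'=\beta^h\kappa$. Since $\beta\ge1/2$, we have $\beta^H\ge1/4$. Hence $\kappa\ge Lh/32$ and $\kappa'\ge Lh/128$.

*Parity.* Three chains, with negations absorbed into their gates, compute $\beta^{2h}X(u,v)$, where

$$X(u,v)=M_{\kappa'}\big(-M_\kappa(-u,v),\,-M_\kappa(u,-v)\big).$$

Take two such circuits, one with its second input negated, and join them by a gate with backup $(q_1-q_2)/2$. The output is $\frac12\beta^{2h+1}[X(u,-v)-X(u,v)]$. It is odd in $v$, so $\bar v_k=0$ at every level by induction.

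Write $\xi=\xi_k>0$ and $w=M_\kappa(-\xi,\xi)\in[-\xi,\xi]$. The four input pairs give

$$X(\xi,-\xi)=\xi,\qquad X(-\xi,\xi)=M_{\kappa'}(-\xi,\xi),$$

$$X(\xi,\xi)=-w,\qquad X(-\xi,-\xi)=M_{\kappa'}(-\xi,-w).$$

Therefore

$$\xi_{k+1}=\tfrac14\beta^{2h+1}\big[\xi+w+M_{\kappa'}(-\xi,\xi)-M_{\kappa'}(-\xi,-w)\big].\tag{19}$$

*Two choices of length.* By monotonicity, the bracket is at least $\xi+w=\psi_\kappa(2\xi)$. For $h=\lfloor H\rfloor$, we have $\beta^{2h+1}\ge1/32$ and $\kappa\ge LH/64$. This gives $x_{k+1}\ge x_k^2/[64(32+x_k)]$, which implies (12).

Since $M_{\kappa'}(-\xi,-w)\le-w$, the bracket is also at least $4\xi-2/\kappa-1/\kappa'$. With $\beta^{2h+1}\ge1-3h/H$, this gives

$$x_{k+1}\ge x_k-3hx_k/H-48H/h.$$

For $x_k\ge1$, take $h=\max\{1,\lfloor H/\sqrt{x_k}\rfloor\}$. It lies between $H/(2\sqrt{x_k})$ and $1+H/\sqrt{x_k}$, so (13) follows. Using whichever choice gives the larger $x_{k+1}$ secures both inequalities. □

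### C.4 Completion of the lower bounds

*Theorem 1.* Use the circuits of Proposition 8, so that $x_0=\Lambda$. Let $m$ be least with $\beta\xi_m\le\varepsilon$. By Proposition 7, $m^\star(\varepsilon)\ge m$. Let $k$ be the first index with $x_k<1$, or $m$ if that is smaller. For $j<k$, concavity and (12)–(13) give

$$\Phi(x_j)-\Phi(x_{j+1})\le99(\sqrt{x_j}+x_j/H)\,\Phi'(2^{-12}x_j)\le99\cdot2^{11}.$$

Either $x_k<1$ or $x_k\le LH\varepsilon/\beta$. We have $\Phi(1)\le1$ and $\Phi(x/\beta)-\Phi(x)\le\frac H2\log(1/\beta)\le1$. So $\Phi(x_k)\le\Phi(LH\varepsilon)+1$ in both cases, and

$$k\ge\frac{D(\varepsilon)-1}{99\cdot2^{11}}.$$

Next put $y_j=2^{-12}\min\{x_j,1\}$. By (12), $y_k\ge2^{-24}$ and $y_{j+1}\ge y_j^2$. Thus

$$2LH\varepsilon\ge x_m\ge2^{-24\cdot2^{m-k}},$$

which gives $m-k\ge\ell(\varepsilon)-5$. Adding the two bounds proves (4).

*Theorem 2.* Let each level above $0$ be a single entropy gate wired to its two inputs. Proposition 7 places no restriction on $\beta$. Adding a constant to all arguments of $F_\tau$ adds that constant to its value. With $p=1/K$, averaging over the input pairs therefore gives

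$$|\xi_{k+1}|=\frac\tau4\log\Big(1+4p(1-p)\sinh^2\frac{\beta\xi_k}\tau\Big).$$

On $|\xi_k|\le RH$, this is at least a fixed positive multiple of $\xi_k^2$. Hence $\log(1/|\xi_m|)\le C_22^m$ for a fixed $C_2$. The condition $\beta|\xi_m|\le\varepsilon$ then forces $m\ge\log_2\log(1/\varepsilon)-O(1)$.

*Theorem 3.* In either construction, let $m$ be least with $\beta|\xi_m|\le\varepsilon$. There is nothing to prove if $m=0$. Otherwise apply Proposition 7 at level $m-1$, with labels of length $d-\lceil\log_2(|\Gamma|+1)\rceil$, and pad the state space with invalid states. The set $\Gamma$ is fixed and $\log N=o(d)$. The planner must therefore use more than $m(d-o(d))$ bits. □
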